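# How Many Covariates Can a Kernel Adjust For? A Cutoff for Treatment Effect and Mediation Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Xu, and Gretton estimate causal curves by averaging a kernel ridge regression over the covariates of the sample. They use a product kernel with one lengthscale per covariate, and their rates do not involve the number of covariates $p$. We find the limit of this estimator when $p$ grows with the sample size $n$, for independent and identically distributed covariates. Each unit has a score, obtained by applying the logarithm of the kernel operator to the constant function. Units that score below a threshold near $\log n$ are correctly adjusted for confounding. The others are memorized, and they contribute an unadjusted, unnormalized smoother of the outcome. The adjusted share passes from zero to one at $\log n=\Lambda p$, with a Gaussian profile of width $\sqrt p$. For normal covariates and the median heuristic, $\Lambda\approx0.681$: each covariate, even an irrelevant one, nearly doubles the required sample size, and no ridge penalty prevents this. With a discrete mediator, the mediation estimator has the same cutoff. Below it, the limit does not depend on the mediator at all.

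## 1 Introduction

### 1.1 Motivation

Selection on observables becomes more credible as covariates are added, so analysts add many. The estimators of Singh, Xu, and Gretton [19] appear well suited to this practice, since their convergence rates depend on smoothness rather than dimension. They are applied in [19] with 40 and with 100 covariates.

Two features of those estimators matter here. First, the covariate kernel is a product of scalar Gaussian kernels, each with its own median lengthscale [19, Appendix J.3]. The lengthscales therefore do not grow with $p$. Second, the regression is evaluated at the points $(d,X_i)$, which pair a new treatment value with a covariate vector from the training sample. These are neither training points nor test points.

The finite sample bounds of [19] contain a norm of the regression function, which can grow exponentially with $p$. They do not say how many covariates are too many, or which curve is reported when there are too many. We answer both questions.

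### 1.2 Contribution

**Conceptual.** We define the *kernel surprisal* of a covariate vector and show that it divides the population in two. The estimator performs causal adjustment on one part and memorizes the other (Theorem 2.1). In effect it trims the population, and fills in the trimmed part with a curve that has no causal meaning.

**Statistical.** We derive the limit of the dose response estimator along every sequence $n,p\to\infty$, uniformly over penalties of order $1/n$ or larger (Theorem 2.2). This gives the location, width, and profile of the transition. Confounding may be sparse or dense. We assume no concentration property of the kernel eigenfunctions.

**Practical.** For normal covariates we compute the constants. Up to and through the transition, we cover sample median lengthscales and all penalties $\lambda\ge0$, hence also cross validation (Theorem 3.1). We then extend the analysis to mediation (Appendix A). The results also yield a simple estimate of the adjusted share.

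### 1.3 Adjustment and memorization

Let $L$ be the integral operator of the kernel for one covariate. Ridge regression should learn the components of a function along which $L^{\otimes p}$ exceeds about $1/n$. Equivalently, it should apply a spectral projection of $-\log L^{\otimes p}$.

The main observation is that, at the scale $\sqrt p$, this operator acts like multiplication by a function:
$$-\log L^{\otimes p}\ \approx\ \sum_{j=1}^p h(x^j),\qquad h=(-\log L)1 .$$
The projection onto learnable *frequencies* is then the indicator of a set of *units*. Outside that set, the fit consists of a narrow spike at each observation. A test point misses these spikes. The point $(d,X_i)$ does not, because it shares all its covariates with observation $i$.

### 1.4 Related work

Rates for kernel estimators of causal curves are given in [19, 20], and minimax rates for a two-stage estimator in [10]. These are error bounds. They do not identify the limit when the bounds become uninformative. The failure we describe also differs from the known obstacles to high dimensional adjustment, namely unrestricted nuisance functions [17] and loss of overlap [5]. It occurs with one confounder and strict overlap.

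Exact asymptotics for kernel matrices and kernel ridge regression are available when $n$ is polynomial in $p$ [6, 7, 14]. That literature introduced the decomposition of the fit into a low frequency part and spikes, which we use. The general theorems of [14, 15] require hypercontractivity or concentration of eigenfunctions. Spectral formulas of the type in [4] rest on a Gaussian design ansatz, and [13] uses that ansatz to study slowly growing dimension. The regime $\log n\asymp p$ is studied for density estimation in [2]. To our knowledge, the cutoff below has not been proved for kernel ridge regression, and its description in terms of individual units is new.

Several ingredients come from elsewhere. A central limit theorem for the logarithms of tensor product eigenvalues appears in the approximation of random fields [12]. Our locality lemma is in the spirit of noncommutative central limit theorems [8]. The memorization step is the typical subspace argument of quantum coding [9]; see [1] for the entropy of a kernel. Proposition 2.1 uses the entropy gain argument of [3], and the decoupling step of Lemma B.4 follows [14].

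## 2 Treatment effect

### 2.1 Learning problem

We observe $n$ independent copies of $(Y,D,X)$, where $X=(X^1,\dots,X^p)$. Let $\gamma_0(d,x)=\mathbb E[Y|D=d,X=x]$. Under selection on observables, the dose response curve is
$$\theta_0^{ATE}(d)=\mathbb E[\gamma_0(d,X)].$$
All limits are taken along a sequence with $n,p\to\infty$.

**Assumption 2.1** (Covariates)**.** *Assume*

1. *the $X^j$ are independent, with a fixed law $P$ on $\mathbb R$ of finite variance;*
2. *$k_{\mathcal X}(x,y)=\prod_j k(x^j,y^j)$, where $k(x,y)=\exp\{-(x-y)^2/(2\sigma^2)\}$ and $\sigma$ is fixed;*
3. *$x\mapsto\int k(x,y)P(dy)$ is not $P$-almost surely constant.*

The third condition holds for every continuous law, because this function is analytic, positive, and vanishes at infinity. It also holds for every two-point law with unequal probabilities.

Confounding acts through a fixed number $J$ of indices,
$$Z_\ell=\sum_{j=1}^p\beta_{\ell j}\psi_\ell(X^j),\qquad \sum_j\beta_{\ell j}^2\le1,\qquad \ell=1,\dots,J.$$
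The functions $\psi_\ell\in L^2(P)$ are fixed and have mean zero. The coefficients may depend on $p$. Examples are a single confounder, geometrically or polynomially decaying coefficients, and the dense choice $\beta_{\ell j}=p^{-1/2}$.

**Assumption 2.2** (Treatment and outcome)**.** *Fix a probability measure $\nu$ on a Polish treatment space. Assume*

1. *$|Y|\le C$, and given $X=x$ the treatment has a $\nu$-density with $1/C\le\pi(d|x)\le C$;*
2. *$\gamma_0(d,X)$ and $\pi(d|X)$ are fixed bounded measurable functions of $(d,Z)$, continuous in $Z$;*
3. *$k_{\mathcal D}$ is a fixed continuous kernel with $k_{\mathcal D}(d,d)=1$, whose RKHS is dense in $L^2(\nu)$.*

### 2.2 Algorithm

Let $\mathcal H=\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}$ be the reproducing kernel Hilbert space (RKHS) of $k_{\mathcal D}k_{\mathcal X}$. Let $\tilde X_1,\dots,\tilde X_{\tilde n}$, with $\tilde n\ge n$, be an independent sample of covariates from the same population.

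**Algorithm 2.1** (Algorithm 2.1 of [19])**.** *Let $\hat\gamma$ minimize $\frac1n\sum_i\{Y_i-\gamma(D_i,X_i)\}^2+\lambda\|\gamma\|_{\mathcal H}^2$. Set*
$$\hat\theta^{ATE}(d)=\frac1n\sum_{i=1}^n\hat\gamma(d,X_i),\qquad \hat\theta^{DS}(d)=\frac1{\tilde n}\sum_{i=1}^{\tilde n}\hat\gamma(d,\tilde X_i).$$

The second is the distribution shift estimator of [19], used here with no shift. Both estimators therefore target $\theta_0^{ATE}$.

### 2.3 Kernel surprisal

Let $Lf=\int k(\cdot,y)f(y)P(dy)$ on $L^2(P)$. This operator is positive and injective, with trace one.

**Definition 2.1** (Kernel surprisal)**.** *Let $h=(-\log L)1$. The kernel surprisal of $x\in\mathbb R^p$ is $H(x)=\sum_jh(x^j)$. Define*
$$\Lambda=\mathbb E[h(X^1)],\qquad s^2=\operatorname{Var}[h(X^1)],\qquad S=-\operatorname{tr}(L\log L).$$

The logarithm is that of the operator, so $h$ is not the function $-\log(L1)$. The name comes from the indicator kernel on a finite set, for which the same definition gives $H(x)=-\log\mathbb P(X=x)$.

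**Proposition 2.1** (Constants)**.** *Under Assumption 2.1, $h\in L^2(P)$, $s>0$, and $\Lambda<S$.*

As we show next, learning begins at $\log n\approx\Lambda p$, while memorization persists for $\log n<Sp$. The inequality $\Lambda<S$ means that both are present at the transition.

### 2.4 Limit

For a penalty $\lambda$, define
$$r=n\lambda,\qquad w=\frac1{1+r},\qquad g(x)=1\{H(x)\le\log(nw)\},\qquad z=\frac{\log(nw)-\Lambda p}{s\sqrt p}.$$
Let $\Phi$ be the standard normal distribution function. By the central limit theorem, $\mathbb E[g(X)]=\Phi(z)+o(1)$, uniformly in $\lambda$.

Our first result describes the counterfactual prediction for each unit. Write
$$\gamma_i^*(d)=g(X_i)\gamma_0(d,X_i)+w\{Y_i-g(X_i)\gamma_0(D_i,X_i)\}\,k_{\mathcal D}(D_i,d).$$

**Theorem 2.1** (Adjusted or memorized)**.** *Suppose Assumptions 2.1 and 2.2 hold and $\limsup(\log n)/p<S$. For every $r_0>0$,*

1. $\displaystyle\sup_{r\ge r_0}\ \frac1n\sum_i\|\hat\gamma(\cdot,X_i)-\gamma_i^*\|_{L^1(\nu)}=o_p(1)$;
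2. $\displaystyle\sup_{r\ge r_0}\ \frac1{\tilde n}\sum_i\|\hat\gamma(\cdot,\tilde X_i)-g(\tilde X_i)\gamma_0(\cdot,\tilde X_i)\|_{L^1(\nu)}=o_p(1)$.

A sampled unit with $g=1$ receives its true regression curve plus mean zero noise. A unit with $g=0$ receives $wY_ik_{\mathcal D}(D_i,\cdot)$, which uses no other observation. Averaging gives our main result, which does not restrict the relative growth of $n$ and $p$.

**Theorem 2.2** (Cutoff)**.** *Suppose Assumptions 2.1 and 2.2 hold, and fix $r_0>0$. The following hold in $L^1(\nu)$, uniformly over $r\ge r_0$.*

1. $\hat\theta^{ATE}=\mathbb E[g(X)\gamma_0(\cdot,X)]+w\,\mathbb E[\{1-g(X)\}Yk_{\mathcal D}(D,\cdot)]+o_p(1)$.
2. $\hat\theta^{DS}=\mathbb E[g(X)\gamma_0(\cdot,X)]+o_p(1)$.
3. *If in addition $\sum_{\ell,j}|\beta_{\ell j}|=o(\sqrt p)$, then*
$$\hat\theta^{ATE}=\Phi(z)\,\theta_0^{ATE}+\{1-\Phi(z)\}\,w\,\mathbb E[Yk_{\mathcal D}(D,\cdot)]+o_p(1),\qquad \hat\theta^{DS}=\Phi(z)\,\theta_0^{ATE}+o_p(1).$$

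Below the cutoff, $\hat\theta^{DS}$ collapses to zero, which an analyst would notice. The estimator $\hat\theta^{ATE}$ instead returns a plausible curve. For example, let $D$ be standard normal and independent of $(Y,X)$, so that the true curve is flat. If $k_{\mathcal D}$ is Gaussian with unit lengthscale, the limit is $w\,\mathbb E[Y]e^{-d^2/4}/\sqrt2$. For a positive outcome, it shows an optimal dose at the most common dose.

Part 2 also provides a diagnostic. When every outcome is replaced by one, $\hat\theta^{DS}$ estimates the adjusted share $\mathbb E[g(X)]$.

## 3 Normal covariates

### 3.1 Arbitrary tuning

**Theorem 3.1** (Normal covariates)**.** *Let $P=\mathcal N(0,1)$ and suppose Assumption 2.2 holds. Let $B\in(0,1)$ solve $(1-B)^2=\sigma^2B$, and put $\kappa=B\log(1/B)/(1-B^2)$.*

1. *The constants are*
$$h(x)=\Lambda+\kappa(x^2-1),\qquad\Lambda=-\log(1-B)+B\kappa,\qquad s=\sqrt2\,\kappa,\qquad S=\Lambda+\kappa.$$
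2. *There is $c=c(\sigma)>0$ such that, if $\log n\le(\Lambda+c)p$, then*
$$\sup_{\lambda\ge0}\ \frac1n\sum_i\|\hat\gamma(\cdot,X_i)-\gamma_i^*\|^2_{L^2(\nu)}=o_p(1).$$
*Here $\lambda=0$ means minimum norm interpolation. The conclusions of Theorem 2.2 for $\hat\theta^{ATE}$ then hold uniformly over $\lambda\ge0$.*
3. *Let $\sigma=\sqrt2\,\Phi^{-1}(3/4)$, the population median interpoint distance. If also $n\ge p^4$, part 2 remains true when each covariate's lengthscale is its sample median interpoint distance.*

The adjusted subpopulation is therefore a ball about the origin. Since the result is uniform in $\lambda$, it applies to any data driven penalty.

### 3.2 The median heuristic

For the median lengthscale, $B\approx0.398$, $\Lambda\approx0.681$, and $s\approx0.616$. The largest adjusted share available from any penalty is asymptotically
$$\Phi\!\left(\frac{\log n-\Lambda p}{s\sqrt p}\right).$$
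Table 1 evaluates this formula. It reaches one half at $n=e^{\Lambda p}\approx1.98^p$, which is about $7\times10^{11}$ for $p=40$.

Table 1: The limiting formula for the adjusted share (not a simulation)

| | $p=10$ | $p=15$ | $p=20$ | $p=40$ |
|---|---|---|---|---|
| $n=10^3$ | 0.52 | 0.08 | 0.01 | 0.00 |
| $n=10^4$ | 0.89 | 0.34 | 0.05 | 0.00 |
| $n=10^6$ | 1.00 | 0.93 | 0.53 | 0.00 |

Two natural guesses give the wrong threshold. The top eigenvalue of $L^{\otimes p}$ exceeds $1/n$ once $\log n>0.508p$. The expected kernel mass $n\,\mathbb E[k_{\mathcal X}(x,X)]$ around a typical $x$ diverges once $\log n>0.633p$. At $\log n=0.66p$ both conditions hold with exponential room, yet the adjusted share tends to zero.

## 4 Conclusion

A product kernel with fixed lengthscales can adjust for about $(\log n)/\Lambda$ covariates. Near that number, the estimator adjusts an explicit subpopulation and memorizes the rest. Beyond it, the estimator reports a confounded curve. Lengthscales that grow with $p$, or that discard irrelevant covariates, are not subject to these theorems.

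## Broader impacts and scope

A smooth dose response estimate can be an artifact of memorization, so we suggest reporting the adjusted share alongside it. Our results are asymptotic and assume independent, identically distributed covariates. The covariates in the Job Corps application of [19] do not have this form, and we make no claim about those empirical findings.

## A Mediation analysis

### A.1 Learning problem and algorithm

Let the mediator $M$ take finitely many values. Let $k_{\mathcal M}$ be a strictly positive definite kernel with unit diagonal. Write $\gamma_0(d,m,x)$ for the outcome regression and $q_m(d,x)=\mathbb P(M=m|D=d,X=x)$. The target is
$$\theta_0^{ME}(d,d')=\mathbb E[\omega(d,d';X)],\qquad\omega(d,d';x)=\sum_m\gamma_0(d',m,x)q_m(d,x).$$
For such a mediator, Algorithm B.1 of [19] reads
$$\hat\theta^{ME}(d,d')=\frac1n\sum_i\sum_m\hat\gamma(d',m,X_i)\,\hat q_m(d,X_i).$$
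Here $\hat\gamma$ is the kernel ridge regression of $Y$ on $(D,M,X)$ with penalty $\lambda$. Likewise $\hat q_m$ is the regression of $1\{M=m\}$ on $(D,X)$ with penalty $\lambda_3$. Define $(g_3,w_3)$ from $\lambda_3$ as $(g,w)$ are defined from $\lambda$.

### A.2 Limit

**Theorem A.1** (Cutoff for mediation)**.** *Let $P=\mathcal N(0,1)$ and $\log n\le(\Lambda+c)p$, with $c$ as in Theorem 3.1. Suppose Assumption 2.2 holds with $(D,M)$ as the treatment, kernel $k_{\mathcal D}k_{\mathcal M}$, and the product of $\nu$ with the uniform law as reference measure. Then, in $L^1(\nu\otimes\nu)$ and uniformly over $\lambda,\lambda_3\ge0$,*
$$\hat\theta^{ME}(d,d')=\mathbb E[gg_3\,\omega(d,d';X)]+ww_3\,\mathbb E[(1-gg_3)\,Yk_{\mathcal D}(D,d)k_{\mathcal D}(D,d')]+o_p(1),$$
*where $g$ and $g_3$ are evaluated at $X$.*

Below the cutoff the limit is $\Theta(d,d')=ww_3\mathbb E[Yk_{\mathcal D}(D,d)k_{\mathcal D}(D,d')]$. This surface is symmetric and does not involve $M$. For smooth $k_{\mathcal D}$, its direct effect $\Theta(d,d')-\Theta(d,d)$ and its indirect effect $\Theta(d',d')-\Theta(d,d')$ agree to first order in $d'-d$. Thus the limit attributes half of each marginal effect to the mediator, even if the mediator is an independent coin flip.

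## B Proofs

Write $W=(D,X)$ and $\phi_i=\phi(D_i)\otimes\phi(X_i)$, where $\phi$ denotes feature maps. Let $\Psi:\mathcal H\to\mathbb R^n$ be evaluation at $W_1,\dots,W_n$, so that $K=\Psi\Psi^*=K_{DD}\odot K_{XX}$. By overlap, $L^2$ norms under the law of $W$ and under $\nu\otimes P^{\otimes p}$ are equivalent. Constants $C$ do not depend on $n$, $p$, or $\lambda$.

### B.1 Probability

We use two standard inequalities. The first follows from symmetrization and contraction [11].

**Proposition B.1.** *For i.i.d. $V_1,\dots,V_N$ and a separable RKHS whose kernel is bounded by one,*
$$\mathbb E\sup_{\|f\|\le1}\Big|\frac1N\sum_i|f(V_i)|-\mathbb E|f(V_1)|\Big|\le\frac4{\sqrt N}.$$

The second follows from symmetrization and Rudelson's lemma [18], applied in the span of the vectors.

**Proposition B.2.** *Let $\zeta_i$ be at most $n$ independent bounded vectors in a separable Hilbert space, with $n\ge2$. Put $a=\|\sum_i\mathbb E[\zeta_i\otimes\zeta_i]\|$ and $b=(\log n)\,\mathbb E\max_i\|\zeta_i\|^2$. Then*
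$$\mathbb E\Big\|\sum_i\big(\zeta_i\otimes\zeta_i-\mathbb E[\zeta_i\otimes\zeta_i]\big)\Big\|\le C(\sqrt{ab}+b).$$

### B.2 Kernel surprisal

*Proof of Proposition 2.1.* For $R\ge\sigma$ let $f_R(x)=e^{-x^2/(2R^2)}$. The Fourier formula for the RKHS norm gives $\|f_R\|^2\le CR$. Finite variance gives $\|1-f_R\|_{L^2}\le C/R$. Taking $R=\eta^{-1/3}$ for small $\eta$,
$$\|1\{L\le\eta\}1\|_{L^2}\le\|1-f_R\|_{L^2}+\sqrt\eta\,\|f_R\|\le C\eta^{1/3}.$$
So the spectral measure of $-\log L$ at the vector $1$ has an exponential tail, and $h\in L^2(P)$. The variance of this measure is $s^2$. It vanishes only if $1$ is an eigenfunction of $L$, which Assumption 2.1 excludes.

To prove $\Lambda<S$ we may assume $S<\infty$. Let $V$ be multiplication by $e^{iUx}$, where $U\sim\mathcal N(0,1/(2\sigma^2))$. Let $L'$ be the operator with kernel $\sqrt k$. Then
$$L'=\mathbb E[V^*1\otimes V^*1],\qquad L=\mathbb E[VL'V^*].$$
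By operator concavity of the logarithm, for $\epsilon>0$,
$$-\langle1,\log(L+\epsilon)1\rangle\le-\mathbb E\langle V^*1,\log(L'+\epsilon)V^*1\rangle\le-\operatorname{tr}(L'\log L')=:S'.$$
Hence $\Lambda\le S'$. The difference $S-S'$ is the mean relative entropy of $VL'V^*$ with respect to $L$. By Klein's inequality it is positive unless $VL'V^*=L$ almost surely. In that case continuity at $U=0$ gives $L'=L$, so $P$ is a point mass, which is excluded. □

Let $A=-\log L$ and $\mathcal A=-\log L^{\otimes p}$. Standardize $\bar{\mathcal A}=(\mathcal A-\Lambda p)/(s\sqrt p)$ and $\bar H=(H-\Lambda p)/(s\sqrt p)$. For $y\in\mathbb R$, let $\Pi_y=1\{\bar{\mathcal A}\le y\}$ and $t_y=\Lambda p+ys\sqrt p$.

**Lemma B.1** (Locality)**.** *Let $F=G(Z)$, with $G$ fixed, bounded, and continuous. For each fixed $y$,*
$$\|\Pi_yF-1\{\bar H\le y\}F\|_{L^2}\to0.$$

*Proof.* We first compare the unitary groups generated by $\mathcal A$ and $H$.

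1. *One coordinate.* Let $\Delta_u=e^{-iuh}e^{iuA}-I$ and $d_u=e^{iuA}1-e^{iuh}$. Since $A1=h$, we have $\|\Delta_u1\|=\|\Delta_u^*1\|=\|d_u\|=o(u)$ as $u\to0$.

   The quantity $\langle d_u,1\rangle$ is a difference of two characteristic functions. Both have first moment $\mathbb Eh$ and second moment $\mathbb Eh^2$, so the difference is $o(u^2)$. Therefore
   $$\langle\Delta_u1,1\rangle=\langle d_u,1\rangle+\langle d_u,e^{iuh}-1\rangle=o(u^2).$$
   Also $\Delta_u\to0$ strongly, hence uniformly on compact subsets of $L^2(P)$.

2. *Exponentials.* Let $F=e^{i\vartheta\cdot Z}$. Then $F=\bigotimes_jv_j$, where $v_j=e^{ib_j\cdot\psi}$ and $\sum_j|b_j|^2\le|\vartheta|^2$. By dominated convergence, the set $\{(e^{ib\cdot\psi}-1)/|b|:0<|b|\le|\vartheta|\}$ is relatively compact in $L^2(P)$. Expanding $v_j=1+(v_j-1)$, step 1 gives
   $$|\langle\Delta_uv_j,v_j\rangle|\le o(1)\,(u^2+|b_j|^2),$$
   uniformly in $j$. With $u=u_0/(s\sqrt p)$ for fixed $u_0$, these terms sum to $o(1)$. Hence
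   $$\langle e^{iu\mathcal A}F,e^{iuH}F\rangle=\prod_j\big(1+\langle\Delta_uv_j,v_j\rangle\big)\to1.$$
   Both vectors have norm one, so $\|e^{iu_0\bar{\mathcal A}}F-e^{iu_0\bar H}F\|\to0$.

3. *General $G$.* The vectors $Z$ are tight. On any cube, $G$ is a uniform limit of trigonometric polynomials bounded everywhere by $\|G\|_\infty+1$. So the conclusion of step 2 holds for $F=G(Z)$. Fourier inversion and dominated convergence then give $\|\chi(\bar{\mathcal A})F-\chi(\bar H)F\|\to0$ for smooth, compactly supported $\chi$.

4. *Indicators.* Fix $\epsilon>0$. Take such functions $\chi_1,\chi_2$ with values in $[0,1]$, supported in $(-\infty,y)$ and $(y,\infty)$ respectively. Put $\chi_0=1-\chi_1-\chi_2$. Since $\bar H$ is asymptotically normal, we can arrange that $\limsup\|\chi_0(\bar H)F\|\le\epsilon$. By step 3 the same bound holds for $\chi_0(\bar{\mathcal A})F$.

   Finally $|1_{(-\infty,y]}-\chi_1|\le\chi_0$. So the limit superior of the norm in the lemma is at most $2\epsilon$. □

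### B.3 Regression

The next lemma supplies approximate primal and dual solutions of the ridge problem.

**Lemma B.2** (Approximate solutions)**.** *For fixed $y$ there are $f_y\in\mathcal H$ and a function $\xi_y$ of $(Y,W)$ such that, with $b_y=\mathbb E[\xi_y\,\phi(D)\otimes\phi(X)]$,*

1. *$\|f_y-1\{\bar H\le y\}\gamma_0\|_{L^2}\to0$ and $\|f_y\|_{\mathcal H}^2\le Cp\,e^{t_y}$;*
2. *$\|\xi_y-(Y-1\{\bar H\le y\}\gamma_0)\|_{L^2}\to0$ and $\|b_y\|_{\mathcal H}^2\le Ce^{-t_y}$.*

*Proof.* Let $R_p$ project $L^2(\nu)$ onto the eigenfunctions of $k_{\mathcal D}$ with eigenvalue at least $1/p$. Set $f_y=(R_p\otimes\Pi_y)\gamma_0$. This function involves only product eigenvalues of size at least $e^{-t_y}/p$, which gives the norm bound.

By density, $R_p\to I$ strongly. Moreover $\gamma_0(\cdot,X)$ is a bounded continuous $L^2(\nu)$-valued function of the tight vector $Z$. So removing $R_p$ costs $o(1)$ in $L^2$. Part 1 now follows from Lemma B.1 for each $d$, and dominated convergence.

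For part 2, let $F_d=\gamma_0(d,\cdot)\pi(d|\cdot)$ and set
$$\xi_y=Y-\frac{(\Pi_yF_D)(X)}{\pi(D|X)}.$$
The $L^2$ approximation follows from Lemma B.1 and overlap. Furthermore,
$$b_y=\int\phi(d)\otimes\mathbb E\big[\{(I-\Pi_y)F_d\}(X)\,\phi(X)\big]\,\nu(\mathrm dd).$$
For any $F$ we have $\|\mathbb E[F(X)\phi(X)]\|^2=\langle F,L^{\otimes p}F\rangle$. On the range of $I-\Pi_y$, the operator $L^{\otimes p}$ is at most $e^{-t_y}$. □

**Lemma B.3** (Stability)**.**

1. *For $r>0$, $f\in\mathcal H$, and $\alpha\in\mathbb R^n$, the difference $e=\hat\gamma-f$ satisfies*
$$\|\Psi e\|^2+r\|e\|_{\mathcal H}^2\le\|Y-\Psi f-r\alpha\|^2+r\|\Psi^*\alpha-f\|_{\mathcal H}^2.$$
2. *Simultaneously for all $e\in\mathcal H$,*
$$\frac1n\sum_i\|e(\cdot,X_i)\|_{L^1(\nu)}+\frac1{\tilde n}\sum_i\|e(\cdot,\tilde X_i)\|_{L^1(\nu)}\le\frac{C\|\Psi e\|+O_p(1)\|e\|_{\mathcal H}}{\sqrt n}.$$

*Proof.* The normal equations give
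$$(\Psi^*\Psi+r)e=\Psi^*(Y-\Psi f-r\alpha)+r(\Psi^*\alpha-f).$$
Take the inner product with $e$ and apply Cauchy–Schwarz to obtain part 1.

For part 2, apply Proposition B.1 for each $d$ and integrate over $\nu$. Each average on the left is then at most $\|e\|_{L^1(\nu\otimes P^{\otimes p})}+O_p(n^{-1/2})\|e\|_{\mathcal H}$. By overlap the first term is at most $C\,\mathbb E|e(W)|$. A second use of Proposition B.1 replaces this expectation by $\frac1n\sum_i|e(W_i)|\le\|\Psi e\|/\sqrt n$. □

*Proof of Theorem 2.1.* Fix a small $\delta>0$. Constants $C$ do not depend on $\delta$.

1. *A finite family for all penalties.* Consider the multiples of $\delta$ in $[-1/\delta,1/\delta]$, together with $\pm\infty$. Given $r$, let $y_-$ be the largest of these points not exceeding $z-\delta$. Let $y_+$ be the smallest that is at least $z+\delta$. Then $\Phi(y_+)-\Phi(y_-)\le C\delta$.

   Put $f_-=f_{y_-}$, $\xi=\xi_{y_+}$, and $b=b_{y_+}$. At the endpoints use $f_{-\infty}=0$, $\xi_\infty=Y-\gamma_0(W)$, and $b_\infty=0$. As $r$ varies, these objects range over a finite family of fixed size. Since $e^{t_z}=nw$ and $rw\le1$, Lemma B.2 gives
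   $$r\|f_-\|_{\mathcal H}^2+r\|wnb\|_{\mathcal H}^2\le Cnp\,e^{-\delta s\sqrt p}=o(n).\tag{1}$$
   By the same lemma, $Y-f_-(W)-\xi$ is within $o(1)$ in $L^2$ of $1\{y_-<\bar H\le y_+\}\gamma_0(W)$. Hence, uniformly in $r$,
   $$\frac1n\sum_i\{Y_i-f_-(W_i)-\xi_i\}^2\le C\delta+o_p(1).\tag{2}$$

2. *The typical subspace.* Choose $S_0$ with $\limsup(\log n)/p<S_0<S$. Put $\tau=e^{-pS_0}$, so that $n\tau\to0$. Let $Q$ be the spectral projection of $\mathbb E[\phi(X)\otimes\phi(X)]$ onto $[0,\tau]$. We also write $Q$ for $I\otimes Q$ on $\mathcal H$. For deterministic $f\in\mathcal H$,
   $$\mathbb E\sup_d\,(Qf)(d,X)^2\le\mathbb E\|(Qf)(\cdot,X)\|_{\mathcal H_{\mathcal D}}^2\le\tau\|f\|_{\mathcal H}^2.\tag{3}$$

   Let $\rho(x)=\|(I-Q)\phi(x)\|^2\in[0,1]$. The eigenvalues $\eta$ of $L$ sum to one, so they define a distribution under which $-\log\eta$ has mean $S$. The quantity $\mathbb E\rho(X)$ is the probability that $p$ independent draws of $-\log\eta$ sum to less than $pS_0$. It tends to zero by the law of large numbers. Since $\xi$ is within $o(1)$ in $L^2$ of a bounded variable, also $\mathbb E[\xi^2\rho(X)]\to0$.

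3. *The spikes.* Let $\Xi=\sum_i(\xi_i\phi_i-b)$ and $v=Q\Xi$. By independence,
   $$\mathbb E\|(I-Q)\Xi\|_{\mathcal H}^2\le n\,\mathbb E[\xi^2\rho(X)]=o(n).\tag{4}$$
   The vector $\Xi-\xi_i\phi_i$ is independent of unit $i$, and its mean squared norm is at most $n\mathbb E\xi^2$. The remaining term of $v$ satisfies
   $$(Q\xi_i\phi_i)(d,X_i)=\xi_i\{1-\rho(X_i)\}k_{\mathcal D}(D_i,d).$$
   Using (3) and $n\tau\to0$, we obtain
   $$\mathbb E\sup_d\{v(d,X_i)-\xi_ik_{\mathcal D}(D_i,d)\}^2\to0,\qquad\mathbb E\sup_dv(d,\tilde X_i)^2\to0.\tag{5}$$

4. *Comparison with the estimator.* In Lemma B.3 take $f=f_-+wv$ and $\alpha_i=w\xi_i$. Since $1-rw=w$,
   $$(Y-\Psi f-r\alpha)_i=\{Y_i-f_-(W_i)-\xi_i\}+w\{\xi_i-v(W_i)\},$$
   $$\Psi^*\alpha-f=w(I-Q)\Xi+wnb-f_-.$$
   The quantities in (4) and (5) depend on $r$ only through the finite family. Combining (1), (2), (4), and (5) with Markov's inequality, $e=\hat\gamma-f_--wv$ satisfies
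   $$\sup_{r>0}\ \frac1n\big(\|\Psi e\|^2+r\|e\|_{\mathcal H}^2\big)\le C\delta+o_p(1).\tag{6}$$

   Lemma B.2 and (5) also give, uniformly in $r$,
   $$\frac1n\sum_i\|(f_-+wv)(\cdot,X_i)-\gamma_i^*\|_{L^2(\nu)}^2\le C\delta+o_p(1).\tag{7}$$
   The same bound holds on the second sample, with $g(\tilde X_i)\gamma_0(\cdot,\tilde X_i)$ in place of $\gamma_i^*$.

For $r\ge r_0$, (6) and Lemma B.3 bound the contribution of $e$ by $O_p(1)\sqrt\delta+o_p(1)$. The $O_p(1)$ factor does not depend on $\delta$. Let $\delta\to0$. □

### B.4 Target parameters

*Proof of Theorem 2.2.* Since $\Lambda<S$, every subsequence has a further subsequence in one of two cases.

1. *Case $\limsup(\log n)/p<S$.* Average the approximations in Theorem 2.1. For each $d$, the summands are bounded variables multiplied by indicators of half-lines in $H$. Their averages converge to their means uniformly in the threshold, with expected error $O(n^{-1/2})$. Finally,
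   $$\mathbb E[\{Y-g\gamma_0(W)\}k_{\mathcal D}(D,d)]=\mathbb E[(1-g)Yk_{\mathcal D}(D,d)].$$

2. *Case $\liminf(\log n)/p>\Lambda$.* The estimators are linear in $Y$. We treat the signal $\gamma_0(W_i)$ and the noise $\varepsilon_i=Y_i-\gamma_0(W_i)$ separately.

   For the signal, repeat steps 1 and 4 of the previous proof with $v=0$. The terms formerly controlled by (4) and (5) become $w^2\sum_i\xi_i^2+rw^2\|\Xi\|^2$. If $y_+=\infty$, they vanish because $\xi=0$. Otherwise $z\le1/\delta$, so $w\le e^{t_{1/\delta}}/n\to0$ and they are $o_p(n)$. Thus the fit to the signal is approximated by $g\gamma_0$ on both samples. The same two cases show that $w\,\mathbb E[1-g]\to0$ uniformly, so the second term in part 1 is negligible.

   Let $\hat\mu$ be the average of $\phi(\cdot)$ over either covariate sample. The noise contributes
   $$N_d(r)=\varepsilon^\top(K+r)^{-1}\Psi\{\phi(d)\otimes\hat\mu\}.$$
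   We have $N_d(\infty)=0$ and $\|(K+r)^{-2}\Psi\|\le r^{-3/2}$. Conditioning on all treatments and covariates,
   $$\mathbb E\sup_{r\ge r_0}|N_d(r)|\le\int_{r_0}^\infty\mathbb E|N_d'(r)|\,\mathrm dr\le Cr_0^{-1/2}\,\mathbb E\|\hat\mu\|.$$
   This tends to zero, because $\mathbb E\|\hat\mu\|^2\le1/n+\langle1,L1\rangle^p$ and $\langle1,L1\rangle<1$.

This proves parts 1 and 2. For part 3, compare the products of characteristic functions one coordinate at a time:
$$\big|\mathbb Ee^{i\vartheta\cdot Z+iu\bar H}-\mathbb Ee^{i\vartheta\cdot Z}\,\mathbb Ee^{iu\bar H}\big|\le\frac{C|\vartheta||u|}{\sqrt p}\sum_{\ell,j}|\beta_{\ell j}|\to0.$$
So in every subsequential limit, $Z$ and $\bar H$ are independent and $\bar H$ is standard normal. For bounded continuous $G$, it follows that
$$\sup_y\big|\mathbb E[G(Z)1\{\bar H\le y\}]-\Phi(y)\,\mathbb EG(Z)\big|\to0.$$
Apply this to $\gamma_0(d,X)$ and to $\mathbb E[Yk_{\mathcal D}(D,d)|X]$, and integrate over $d$. □

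### B.5 Normal covariates

*Proof of Theorem 3.1, part 1.* Put $a=(1+B)/(1-B)$. By Mehler's formula [16, Section 4.3.1], the eigenpairs of $L$ are
$$\eta_j=(1-B)B^j,\qquad e_j(x)=a^{1/4}e^{-(a-1)x^2/4}\,\mathrm{He}_j(\sqrt a\,x)/\sqrt{j!},\qquad j\ge0.$$
Divide by $e_0$ and change variables to $y=\sqrt a\,x$. This is a unitary map of $L^2(P)$, and it turns $A$ into
$$-\log(1-B)+\log(1/B)\,(-\partial_y^2+y\partial_y).$$
The constant function becomes a multiple of $e^{by^2/2}$, where $b=B/(1+B)<1/2$. This function is in the domain of the differential operator, which multiplies it by $b(1-b)y^2-b$. Substituting $y^2=ax^2$ gives $h$, and hence $\Lambda$ and $s$. Summing $-\eta_j\log\eta_j$ gives $S$. □

**Lemma B.4** (Gram matrix)**.** *Let $P=\mathcal N(0,1)$. There is $c\in(0,\kappa)$ such that, if $\log n\le(\Lambda+c)p$, the following hold with probability tending to one:*

1. *$K\succeq I/2$;*
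2. *$\sum_i\|e(\cdot,X_i)\|_{L^2(\nu)}^2\le C(\|\Psi e\|^2+\|e\|_{\mathcal H}^2)$ for all $e\in\mathcal H$.*

*Proof.* We show that the high frequency features of the sample are nearly orthonormal.

1. *Entries.* Recall that $\mathbb P(\chi_p^2\le v_0p)\le(ev_0)^{p/2}$. Choose $v_0\in(0,1)$ so that this is at most $e^{-4(\Lambda+1)p}$. Set $c=\min(0.1,\kappa v_0/4)$. Let $\mathcal E$ be the event that all $|X_i|^2\ge v_0p$ and all $|X_i-X_{i'}|^2\ge2v_0p$ for $i\ne i'$. Then $n\,\mathbb P(\mathcal E^c)\le e^{-p}$.

   Define $Q$ and $\rho$ as before, with $\tau=e^{-(\Lambda+2c)p}$. For $u>0$, Mehler's formula gives
   $$\sum_j\eta_j^{1+u}e_j(x)^2=\frac{(1-B)^{1+u}\sqrt a}{\sqrt{1-B^{2+2u}}}\exp\Big\{x^2\Big(\frac{aB^{1+u}}{1+B^{1+u}}-\frac{a-1}2\Big)\Big\}=:e^{-u(\Lambda_u+\kappa_ux^2)}.$$
   Differentiation at $u=0$ shows that $\Lambda_u\to\Lambda$ and $\kappa_u\to\kappa$. Fix $u$ with $\kappa_u>0$ and $\Lambda_u+\kappa_uv_0\ge\Lambda+3c$. Since $1\{\eta>\tau\}\le(\eta/\tau)^u$, on $\mathcal E$ we have
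   $$\max_i\rho(X_i)\le e^{-ucp}.\tag{8}$$

   Let $G$ be the Gram matrix of the vectors $Q\phi(X_i)$, and let $O$ be its off-diagonal part. On $\mathcal E$, the diagonal of $G$ tends uniformly to one, and the entries of $O$ are bounded in absolute value by $\epsilon=e^{-v_0p/\sigma^2}+e^{-ucp}$.

2. *Rows.* Given $X_{i'}$, the variables $O_{ii'}^2$ are independent with means at most $\tau$. Using $e^x\le1+2x$ on $[0,1]$,
   $$\mathbb E\exp\Big\{\sum_i\min(O_{ii'}^2/\epsilon^2,1)\Big\}\le e^{2n\tau/\epsilon^2}.$$
   Jensen's inequality then gives
   $$\mathbb E\max_{i'}\sum_iO_{ii'}^2\le\epsilon^2\log n+2n\tau+n\,\mathbb P(\mathcal E^c),$$
   which is exponentially small in $p$.

3. *Operator norm.* Let $\mathcal S$ be a uniformly random subset of the units. Then $O$ is four times the average over $\mathcal S$ of the block $G_{\mathcal S,\mathcal S^c}$, padded with zeros. Condition on $\mathcal S$ and on the units in $\mathcal S$. The columns of this block are independent, with second moment matrices at most $\tau G_{\mathcal S,\mathcal S}$. Proposition B.2 and step 2 give
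   $$(\mathbb E\|O\|)^2\le16\,\mathbb E\|G_{\mathcal S,\mathcal S^c}\|^2\le Cn\tau(1+\mathbb E\|O\|)+o(1).$$
   Thus $\|G-I\|=o_p(1)$. Since $K_{XX}\succeq G$ and $K_{DD}$ has unit diagonal, the Schur product theorem gives claim 1.

4. *Counterfactual evaluation.* Work on $\mathcal E\cap\{\|G\|\le2\}$, an event determined by the covariates. The high frequency part of any $e$ satisfies
   $$\sum_i\sup_d\,(Qe)(d,X_i)^2\le\sum_i\|(Qe)(\cdot,X_i)\|_{\mathcal H_{\mathcal D}}^2\le2\|e\|_{\mathcal H}^2.\tag{9}$$

   Let $\hat\Sigma=\sum_i(I-Q)\phi_i\otimes(I-Q)\phi_i$, and let $\Sigma$ be its mean given the covariates. Apply Proposition B.2 conditionally to $\zeta_i=(\Sigma+I)^{-1/2}(I-Q)\phi_i$. By (8), the resulting bound tends to zero. So $\Sigma\preceq2\hat\Sigma+I$ with probability tending to one. By overlap and (9),
   $$\sum_i\|\{(I-Q)e\}(\cdot,X_i)\|_{L^2(\nu)}^2\le C\langle e,\Sigma e\rangle\le C(\|\Psi e\|^2+\|e\|_{\mathcal H}^2).$$
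   Together with (9), this gives claim 2. □

*Proof of Theorem 3.1, part 2.* Since $\Lambda+c<S$, the bounds (6) and (7) apply. With Lemma B.4, they prove the claim uniformly over $r\ge r_0$, for each $r_0>0$.

For $0\le r\le r_0$, the difference between the fits at $r$ and at $r_0$ is
$$e=(r_0-r)\Psi^*(K+r)^{-1}(K+r_0)^{-1}Y.$$
When $K\succeq I/2$, it satisfies $\|\Psi e\|+\|e\|_{\mathcal H}\le Cr_0\sqrt n$. By Lemma B.4 its contribution to the mean square is at most $Cr_0^2$. Over the same range, $w$ and $\log(nw)$ move by at most $r_0$. So the $\gamma_i^*$ move by at most $Cr_0^2+o_p(1)$ in mean square. Let $r_0\to0$. The statement about $\hat\theta^{ATE}$ follows by averaging, as in Appendix B.4. □

*Proof of Theorem 3.1, part 3.* Use tildes for kernel matrices built from the sample medians $\hat\sigma_j$. Hoeffding's inequality for U-statistics and a union bound give $\max_j|\hat\sigma_j-\sigma|\le\sqrt{p/n}$ with probability tending to one. Also $\max_{i,i'}|X_i-X_{i'}|^2=O_p(p)$. Hence, entrywise,
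$$|\tilde K_{XX}-K_{XX}|\le\epsilon_nK_{XX},\qquad\epsilon_n=O_p(p^{3/2}/\sqrt n).$$

Next, $\operatorname{tr}L^2=(1-B)/(1+B)<e^{-0.84}$. Bounding the off-diagonal part by its Frobenius norm gives $\|K_{XX}\|=O_p(1+ne^{-0.42p})$. Since $p^4\le n\le e^{0.79p}$, we obtain
$$\|\tilde K-K\|\le\epsilon_n\|K_{XX}\|=o_p(1).$$

Let $\alpha=(K+r)^{-1}Y$ and $\tilde\alpha=(\tilde K+r)^{-1}Y$. With probability tending to one, $\|\tilde\alpha\|\le C\sqrt n$ for all $r\ge0$. Moreover,
$$(K+r)(\tilde\alpha-\alpha)=(K-\tilde K)\tilde\alpha.$$
So $e=\Psi^*(\tilde\alpha-\alpha)$ satisfies $\|\Psi e\|+\|e\|_{\mathcal H}=o_p(\sqrt n)$ uniformly in $r$, and Lemma B.4 shows that it is negligible.

It remains to change the kernel used to evaluate the fit. For every $d$, this changes the vector of values at the points $(d,X_i)$ by at most $\epsilon_n\|K_{XX}\|\|\tilde\alpha\|=o_p(\sqrt n)$ in Euclidean norm. □

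### B.6 Mediation analysis

*Proof of Theorem A.1.* Apply part 2 of Theorem 3.1 to both regressions. Uniformly in the penalties, and in mean square over units and treatment values, $\hat\gamma(d',m,X_i)$ and $\hat q_m(d,X_i)$ are approximated by the values at unit $i$ of
$$g\,\gamma_0(d',m,X)+w\{Y-g\,\gamma_0(D,M,X)\}\,k_{\mathcal D}(D,d')\,k_{\mathcal M}(M,m),$$
$$g_3\,q_m(d,X)+w_3\{1\{M=m\}-g_3\,q_m(D,X)\}\,k_{\mathcal D}(D,d).$$
These expressions are bounded. By Cauchy–Schwarz and the uniform law of large numbers for half-lines, $\hat\theta^{ME}$ is approximated by the expectation of their product, summed over $m$.

Expand this product. The two first terms give $\mathbb E[gg_3\omega]$. The two second terms, after conditioning $Y$ on $(D,M,X)$, give
$$ww_3\,\mathbb E[(1-g)Yk_{\mathcal D}(D,d)k_{\mathcal D}(D,d')]+O\{w\,\mathbb P(g_3>g)\}.$$
In the cross terms, conditioning the residuals produces the factors $w(1-g)g_3$ and $w_3g(1-g_3)$. Replacing $1-g$ by $1-gg_3$ in the display costs $O\{w_3\mathbb P(g>g_3)\}$.

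All remainders are therefore bounded by a constant times $w\,\mathbb P(g_3>g)+w_3\,\mathbb P(g>g_3)$. The threshold for $g_3$ exceeds the threshold for $g$ by at most $\log(1/w)$. By the central limit theorem,
$$w\,\mathbb P(g_3>g)\le\frac{w\log(1/w)}{s\sqrt p}+o(1)=o(1),$$
uniformly in both penalties. The other term is symmetric. □
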